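# Tight bounds on the parallel evaluation of stable nonlinear recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parallel iterations are needed to evaluate a smooth, non-expansive recurrence of length $T$, such as a stable recurrent network. The standard parallel Newton method can need $\Omega(T)$ iterations. We show that a damped version needs only $\tilde O(T^{1/2})$ iterations if the second derivatives are bounded, in any norm, and only $\tilde O(T^{1/3})$ if the third derivatives are bounded, in the Euclidean norm. Each iteration is one linear scan. Both exponents are optimal, even among randomized algorithms that can query derivatives of every order. For contracting recurrences, the same bounds hold with $T$ replaced by the memory length.

## 1 Introduction

Recurrent networks, Markov chain samplers and test-time training layers all evaluate a recurrence
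$$x_t^*=F_t(x^*_{t-1}),\qquad t=1,\dots,T,\qquad x_0^*=x_0\in\mathbb R^d. \tag{1}$$
If the maps $F_t$ are affine, a parallel scan computes all the states in logarithmic depth [1]. For nonlinear maps, [2, 3] proposed to guess the whole trajectory and refine it by Newton's method, at the cost of one scan per iteration. Methods of this kind are now used in all three applications [4, 5, 6].

The speedup depends on the number of iterations. It was shown in [7] that few iterations suffice for systems that forget their past quickly. However, a useful sequence model must remember, and architectures such as unitary networks [8] are placed at the edge of stability for this reason. There, the existing guarantees are no better than sequential evaluation. This leaves the following problem.

> *How many parallel iterations does a stable nonlinear recurrence with long memory require?*

### 1.1 The parallel-in-time setting

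**Stable recurrences.** Fix a norm on $\mathbb R^d$ and an integer $p\ge1$. Derivatives are measured in the induced multilinear operator norm. For a trajectory $X=(x_1,\dots,x_T)$, write $\|X\|=\max_t\|x_t\|$. We assume:

- **(A1)** Each $F_t:\mathbb R^d\to\mathbb R^d$ is $\lambda$-Lipschitz, where $0<\lambda\le1$.
- **(A2)** Each $p$-th derivative $D^pF_t$ is $M$-Lipschitz.
- **(A3)** We are given a guess $G$ with $\|G-X^*\|\le R$.

The parameters $\lambda,M,R$ are known. The norm may depend on $t$, in which case $F_t$ is measured from the norm at time $t-1$ to the norm at time $t$. Our bounds involve the *memory length* $\tau$ and a scale-free parameter $\kappa$:
$$\tau=\sum_{j=0}^{T-1}\lambda^j\asymp\min\Big(T,\frac1{1-\lambda}\Big),\qquad \kappa=\tau MR^p .$$
Constants in $O(\cdot)$ depend only on $p$, and $\tilde O$ also hides logarithmic factors.

**Parallel Newton iterations.** Given trajectories $Z,Y$ and a number $\alpha\ge0$, a *damped Newton iteration* computes
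$$z_t^+=\frac{F_t(z_{t-1})+DF_t(z_{t-1})(z_{t-1}^+-z_{t-1})+\alpha y_t}{1+\alpha},\qquad z_0^+=z_0=x_0. \tag{2}$$
All $T$ values and Jacobians are evaluated at once. The recurrence for $Z^+$ is affine, so one scan solves it. The case $\alpha=0$ is the method of [2, 3].

More generally, a *round* is a batch of queries $(t,x)$, chosen using the answers from earlier rounds. An *order-$p$ query* returns $F_t(x),DF_t(x),\dots,D^pF_t(x)$.

**How many iterations are known to suffice?** The Jacobi iteration is $z_t^+=F_t(z_{t-1})$. The following guarantees are standard.

**Proposition 1.1** (see [9, 10, 11]). *The undamped Newton iteration and the Jacobi iteration both reach $X^*$ within $T$ iterations. Under (A1) and (A3), $k$ Jacobi iterations give error at most $\lambda^kR$.*

Thus $O(\tau)$ iterations give constant relative accuracy.

### 1.2 Our results

We show that damping makes the number of iterations sublinear in the memory length.

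**Theorem 1.2** (Number of Newton iterations). *Assume (A1)–(A3), and suppose that either*

*(a) $p=1$ and the norms are arbitrary, or*

*(b) $p=2$ and the norm is Euclidean.*

*Let $\epsilon\in(0,1]$ and $\ell=\log(8(1+\kappa)\tau/\epsilon)$. Then an explicit schedule of*
$$O\big((\kappa^{1/(p+1)}+\ell)\log\ell\big)$$
*iterations of the form (2) produces $Z$ with $\|Z-X^*\|\le\epsilon R$.*

In case (b), the algorithm attains a cube root without evaluating any second derivative. Neither exponent can be improved, even with much stronger queries and unlimited computation between rounds.

**Theorem 1.3** (Converse to Theorem 1.2). *For each $p\ge1$ there are $c_p,C>0$ with the following property. Fix $T,\lambda,M,R$, an integer $Q\ge1$, and $d\ge C\tau^4\log(2Q\tau)$. Consider a randomized algorithm that makes at most $Q$ queries, each returning derivatives of all orders, in fewer than*
$$\big\lfloor c_p\min(\tau,\kappa^{1/(p+1)})\big\rfloor$$
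*rounds. There is a $C^\infty$ instance satisfying (A1)–(A3) in the Euclidean norm on which its output has $\|Z-X^*\|>R/4$ with probability at least $0.9$.*

If only rounds are counted, the doubly logarithmic factor $\log\ell$ can be removed, and every order of smoothness can be treated.

**Theorem 1.4** (Number of rounds). *Assume (A1)–(A3), with any $p\ge1$ and any norms. For $\epsilon\in(0,1]$, error $\epsilon R$ is attained deterministically in $k=O(\kappa^{1/(p+1)}+\log(2\tau/\epsilon))$ rounds, each with at most $kT$ order-$p$ queries.*

Together with Proposition 1.1, these results show that the worst-case number of rounds for error $R/4$ is
$$\Theta\big(\min\{\tau,\ (\tau MR^p)^{1/(p+1)}\}\big),$$
up to an additive $O(\log 2\tau)$.

**Comparison to [7].** That paper analyzes the undamped iteration for systems with Lipschitz Jacobians. Its Theorem 4 gives global linear convergence, with a prefactor that can be exponential in $T$ and is small under sufficiently strong contraction. Its Theorem 5 gives quadratic convergence once the residual is of order $1/(M\tau^2)$. Neither gives a sublinear global bound at $\lambda=1$, and Proposition 3.1 below shows that the undamped iteration has no such bound.

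For constant $M$ and $R$, we reduce the $O(\tau)$ iterations of Proposition 1.1 to $\tilde O(\tau^{1/2})$ or $\tilde O(\tau^{1/3})$. Corollary 2.2 extends the first bound to the "predictable" systems of [7].

### 1.3 Additional related literature

**Parallel evaluation of recurrences.** Parallel Newton-type solvers for initial-value problems go back at least to [9, 12]. Damping toward the previous iterate was used for recurrent networks in [11]. The Newton, Picard and Jacobi iterations are compared in [13], and a continuous-time theory is developed in [14]. For *exact* algebraic evaluation, nonlinear rational recurrences admit only a constant speedup [15]. We know of no earlier matching bounds for the class (A1)–(A3).

**Techniques.** Our outer loop is a Halpern iteration [16] with constant weight, re-anchored as in recursive regularization [17]. Solving proximal subproblems by Newton steps is classical; see [18]. The closest optimization result is [19], which combines Halpern's iteration with high-order inner solves for monotone variational inequalities in Euclidean space. Applied to the stacked trajectory, a Euclidean bound pays for the radius $R\sqrt T$, and would give about $T^{3/4}$ rounds when $p=1$ and $\lambda=1$. We work in the maximum norm over time instead.

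Part (b) uses Glaeser's inequality [20] and a quantitative form of the classical proof that smooth isometries are affine. It also uses a technique that appears in [21] for linear flows with a generator in factored form: each term of a perturbation contains one square root of the dissipation, and so accumulates only like the square root of time. The converse uses hidden random directions, as in lower bounds for parallel optimization [22], and bounds the queries by a smooth compression, as in [23]. Our proofs do not rely on the theorems of these papers.

## 2 Application to recurrent networks

Consider the network
$$x_t=\tanh(Wx_{t-1}+u_t),$$
with arbitrary inputs $u_t\in\mathbb R^d$.

**Corollary 2.1** (Stable tanh networks). *All the states can be computed to accuracy $\epsilon$ in every coordinate with*

1. *$\tilde O((dT)^{1/3})$ scans, if $\|W\|_{2\to2}\le1$;*
2. *$\tilde O(T^{1/2})$ scans, if $\|W\|_{\infty\to\infty}\le1$.*

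The first case includes every orthogonal $W$. A scan has arithmetic depth $O(\log(2T)\log(2d))$, so these are also bounds on parallel depth.

Stability need not hold step by step in a known norm. The next hypothesis is the upper bound in condition (10) of [7], imposed on all sequences of states.

**Corollary 2.2** (Predictable and marginally stable systems). *Assume (A2) with $p=1$ and (A3), both in the Euclidean norm. Suppose that for some $A\ge1$ and $0<\lambda\le1$,*
$$\|DF_{t+k}(z_k)\cdots DF_{t+1}(z_1)\|_{2\to2}\le A\lambda^k\quad\text{for all }t,k\text{ and }z_1,\dots,z_k .$$
*Then $\tilde O(1+A\sqrt{\tau MR})$ scans give error at most $\epsilon R$.*

Both corollaries are proved in Appendix D.

## 3 Proof ideas

### 3.1 Proof ideas for Theorem 1.2

**The undamped iteration.** Newton's method can overshoot on all but a few time steps. This already happens in one dimension, with bounded derivatives of every positive order.

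**Proposition 3.1.** *Let $F_t(x)=x-\tanh x$ and $x_0=0$, so that $X^*=0$ and (A1) holds with $\lambda=1$. From the guess $g_t=2$, the $k$-th undamped Newton iterate has $|z_t|\ge2$ for all $t\ge3k+1$.*

*Proof.* The iteration is
$$z_t^+=\tanh^2(z_{t-1})\,z_{t-1}^+-\psi(z_{t-1}),\qquad \psi(z)=\tanh z-z\operatorname{sech}^2z .$$
The function $\psi$ is odd and increasing. If the entries of $Z$ have a common sign, then those of $Z^+$ have the opposite sign, and the magnitudes of the two terms add. Also $\tanh^2(2)>0.9$ and $\psi(2)>0.8$. So if $|z_{t-1}|,|z_{t-2}|,|z_{t-3}|\ge2$, then $|z_t^+|\ge0.8(1+0.9+0.81)>2$. Induct on $k$. ∎

The rest of this section is informal. The full proofs are in the appendices.

**First attempt: damping toward the guess.** With damping $\alpha\le1$, the recurrence has memory about $1/\alpha$. For $p=1$, Newton's method then converges within a radius $s\approx\alpha/M$. One could take $Y=G$ and decrease $\alpha$ gradually. But the bias toward $G$ disappears only when $\alpha\approx1/\tau$. Covering distance $R$ in steps of length $1/(\tau M)$ takes about $\kappa$ steps.

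**Second attempt: separating damping from bias.** We instead damp toward
$$Y=(1-b)\,X^{\mathrm{previous}}+b\,G,\qquad b\approx s/R .$$
The damped solution is a non-expansive function of $Y$. So if the first step has length at most $s$, all later steps do too, and every Newton solve starts inside its radius of convergence. After about $1/b$ steps, a residual of size $\rho=\alpha s$ has been halved.

The most expensive scale is $\rho\approx R/\tau$. Combining $\alpha s\approx R/\tau$ with $\alpha\approx Ms$ gives $R/s\approx\sqrt\kappa$ steps.

**A larger Newton radius.** For part (b), first consider a scalar map with $F'=1-\varphi$. Stability gives $\varphi\ge0$, and (A2) gives $|\varphi''|\le M$. Hence $|F''|\le\sqrt{2M\varphi}$, so the map can be curved only where it also contracts.

A Newton remainder is therefore of size $\sqrt{M\varphi_t}\,s^2$. By Cauchy–Schwarz, the remainders over $1/\alpha$ steps have total effect about $\sqrt{M/\alpha}\,s^2$. The radius of convergence becomes $s\approx\sqrt{\alpha/M}$, and the calculation above gives $\kappa^{1/3}$. Lemma A.4 extends this argument to all dimensions, where Jacobians may rotate and need not commute.

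### 3.2 Proof ideas for Theorem 1.3

The state is rotated through hidden orthonormal directions $v_0\to v_1\to\dots\to v_K$. Each rotation is switched off in a disc of radius $r$ in its plane. A query therefore reveals $v_i$ only if it is already correlated with $v_{i-1}$ or $v_i$, and each round reveals one new direction.

Switching a rotation on without expanding distances costs $O(r)$ in norm per quarter turn, so we take $r\approx R/K$. Smoothness allows an angle of about $Mr^p$ per step. Thus $K\approx\tau Mr^p$, which gives $K^{p+1}\approx\kappa$.

## 4 Discussion

Our bounds concern depth in exact arithmetic. As with other full-Jacobian methods, each scan costs $O(Td^3)$ work. We have not optimized the constants, and the stability and smoothness assumptions are global. The converse is a high-dimensional black-box bound, so it does not exclude faster algorithms for a particular architecture.

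Three questions remain. Can the factor $\log\ell$ be removed while keeping one $d$-dimensional scan per round? Does Theorem 1.2(b) hold in other norms? For $p\ge3$, can the round bound of Theorem 1.4 be attained in parallel time? Our algorithm for that theorem solves polynomial recurrences between rounds.

## References

1. G. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.
2. Y. H. Lim, Q. Zhu, J. Selfridge, M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. ICLR, 2024.
3. F. Danieli et al. DeepPCR: Parallelizing sequential operations in neural networks. NeurIPS, 2023.
4. F. Danieli et al. ParaRNN: Unlocking parallel training of nonlinear RNNs for large language models. Preprint, 2025.
5. D. Zoltowski et al. Parallelizing MCMC across the sequence length. NeurIPS, 2025.
6. N. Loo, N. Tumma, T. K. Rusch, M. Lechner, A. Amini, D. Rus. ParaTTT: Parallelizing test-time training layers with deep memories. arXiv:2610.38255.
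7. X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.
8. M. Arjovsky, A. Shah, Y. Bengio. Unitary evolution recurrent neural networks. ICML, 2016.
9. A. Bellen, M. Zennaro. Parallel algorithms for initial-value problems for difference and differential equations. J. Comput. Appl. Math., 1989.
10. Y. Song, C. Meng, R. Liao, S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. ICML, 2021.
11. X. Gonzalez, A. Warrington, J. Smith, S. Linderman. Towards scalable and stable parallelization of nonlinear RNNs. NeurIPS, 2024.
12. P. Chartier, B. Philippe. A parallel shooting technique for solving dissipative ODE's. Computing, 1993.
13. X. Gonzalez et al. A unifying framework for parallelizing sequential models with linear dynamical systems. arXiv:2509.21716.
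14. Towards a modern theory of time parallelization for nonlinear ODEs. arXiv:2612.35749.
15. H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. J. ACM, 1976.
16. B. Halpern. Fixed points of nonexpanding maps. Bull. Amer. Math. Soc., 1967.
17. Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
18. R. Monteiro, B. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim., 2012.
19. L. Chen et al. Halpern iteration achieves $\tilde O(\epsilon^{-1/p})$ $p$th-order oracle complexity for monotone variational inequalities. Preprint, 2026 (cited from memory).
20. G. Glaeser. Racine carrée d'une fonction différentiable. Ann. Inst. Fourier, 1963.
21. E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv preprint, 2023.
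22. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
23. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

## A Proof of Theorem 1.2

### A.1 Notation

Every trajectory starts from the given $x_0$. The Euclidean norm is written $|\cdot|$. By increasing $M$ if necessary, we assume $\kappa\ge1$. We set $c=2^{-p}10^{-5}$.

The *residual* of a trajectory is $\Phi(X)_t=x_t-F_t(x_{t-1})$. For $\alpha>0$, let $J_\alpha(Y)$ be the solution of the damped recurrence
$$x_t=\frac{F_t(x_{t-1})+\alpha y_t}{1+\alpha}. \tag{3}$$
Iteration (2) is Newton's method for (3). Rearranging (3) shows that $J_\alpha$ is a bijection, with
$$J_\alpha^{-1}(X)=X+\Phi(X)/\alpha .$$

### A.2 Proof overview

Lemma A.3 constructs a short path of exact damped solutions from $G$ to a neighborhood of $X^*$. Lemma A.5 shows that Newton's method converges from each point of this path to the next. Its Euclidean case rests on Lemma A.4. Section A.6 accounts for inexact solves.

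### A.3 A short path of damped solutions

This section applies to all $p\ge1$ and all norms.

**Lemma A.1.** *The map $\Phi$ is $2$-Lipschitz, and $\|X-X^*\|\le\tau\|\Phi(X)\|$. The map $J_\alpha$ is $1$-Lipschitz and fixes $X^*$.*

*Proof.* The first claim is immediate from (A1). The second follows by iterating
$$\|x_t-x_t^*\|\le\lambda\|x_{t-1}-x^*_{t-1}\|+\|\Phi(X)\|.$$
If $X=J_\alpha(Y)$ and $X'=J_\alpha(Y')$, then
$$\|x_t-x_t'\|\le\frac{\|x_{t-1}-x_{t-1}'\|+\alpha\|Y-Y'\|}{1+\alpha},$$
so $\|X-X'\|\le\|Y-Y'\|$ by induction. Finally, $\Phi(X^*)=0$ gives $J_\alpha^{-1}(X^*)=X^*$. ∎

**Lemma A.2** (One phase halves the residual). *Suppose that $\|G'-X^*\|\le R'$ and $\|\Phi(G')\|\le\rho$, where $R',\rho>0$. For $s>0$, put*
$$\alpha=\rho/s,\qquad b=\min\big(1,s/(8R')\big),\qquad n'=1+\lceil2/b\rceil .$$
*Starting from $X^0=G'$, define*
$$Y^k=(1-b)X^{k-1}+bG',\qquad X^k=J_\alpha(Y^k).$$
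*Then for all $k\ge1$,*
$$\|X^k-X^*\|\le R',\qquad\|J_\alpha^{-1}(X^{k-1})-Y^k\|\le s,$$
*and $\|\Phi(X^{n'})\|\le\rho/2$.*

*Proof.* The first bound follows by induction from Lemma A.1 and convexity of the norm.

Let $u_k=\|J_\alpha^{-1}(X^{k-1})-Y^k\|$. Then $u_1=\|\Phi(G')\|/\alpha\le s$. Lemma A.1 gives $\|X^k-X^{k-1}\|\le u_k$. Hence
$$u_{k+1}=\|Y^k-Y^{k+1}\|=(1-b)\|X^{k-1}-X^k\|\le(1-b)u_k ,$$
which proves the second bound. Finally,
$$\Phi(X^k)=\alpha(Y^k-X^k)=\alpha(X^{k-1}-X^k)+\alpha b(G'-X^{k-1}).$$
At $k=n'$, this has norm at most $e^{-2}\alpha s+2\alpha bR'\le e^{-2}\rho+\rho/4\le\rho/2$. ∎

We now specify the schedule. Let $j_*=\lceil\log_2(4\tau/\epsilon)\rceil$. For $j=0,\dots,j_*-1$, run one phase with
$$\rho=2^{1-j}R,\qquad R'=\min(R,\tau\rho),\qquad s=(c\rho/M)^{1/(p+1)}. \tag{4}$$
The first phase has $G'=G$. Each later phase takes $G'$ to be the last trajectory of the preceding phase.

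Number all the resulting trajectories consecutively as $X^0=G,X^1,\dots,X^n$, and call the indices *levels*. Let $Y^k,\alpha_k,s_k$ be the input and parameters used at level $k$. Each $Y^k$ is a convex combination of $X^0,\dots,X^{k-1}$, with weights known in advance.

**Lemma A.3.** *This path has length $n=O(\kappa^{1/(p+1)}+\log(2\tau/\epsilon))$, and $\|X^n-X^*\|\le\epsilon R/2$. For every level $k\ge1$,*
$$\|X^k-X^{k-1}\|\le\|J_{\alpha_k}^{-1}(X^{k-1})-Y^k\|\le s_k,\qquad M(2s_k)^p=10^{-5}\alpha_k . \tag{5}$$
*Moreover, $s_{k-1}\le2s_k$ for $k\ge2$, and $s_n\le R$.*

*Proof.* Initially $\|\Phi(G)\|\le2R$. Each phase halves the residual bound and keeps the error at most $R$. By Lemma A.1, the hypotheses of Lemma A.2 therefore hold in every phase. The final error is at most $\tau2^{1-j_*}R\le\epsilon R/2$. Statement (5) follows from Lemmas A.1 and A.2 and the identity $Ms^p=c\rho/s=c\alpha$.

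Put $w_j=2^{1-j}\tau$. In phase $j$,
$$\frac sR=\Big(\frac{cw_j}{\kappa}\Big)^{1/(p+1)},\qquad \frac{R'}s=\Big(\frac\kappa c\Big)^{1/(p+1)}\min(1,w_j)\,w_j^{-1/(p+1)}. \tag{6}$$
The phase has at most $4+16R'/s$ levels. The numbers $\min(1,w_j)w_j^{-1/(p+1)}$ decay geometrically on both sides of $w_j=1$, so their sum is $O(1)$. This bounds $n$. The last two claims follow from (6), since $\kappa\ge1$ and $w_{j_*-1}\le\epsilon\le1$. ∎

### A.4 Curvature is controlled by dissipation

Let $H$ be a $1$-Lipschitz map on Euclidean space, and suppose that $D^2H$ is $\beta^2$-Lipschitz. Define nonnegative quantities $\sigma_x$ and $N_x$ by
$$\sigma_x(u)^2=|u|^2-|DH(x)u|^2,$$
$$N_x(u,v)^2=|u|^2+|v|^2-2\langle v,DH(x)u\rangle=\sigma_x(u)^2+|v-DH(x)u|^2 .$$

**Lemma A.4.** *For all $x,x',u,v,e$,*
$$\sigma_{x'}(e)\le\sigma_x(e)+\beta|e|\,|x-x'|, \tag{7}$$
$$|\langle v,D^2H(x)[e,e]\rangle|\le\sqrt2\,\beta|e|^2N_x(u,v)+2\beta|e|\,(|u|+|v|)\,\sigma_x(e). \tag{8}$$

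*Proof.* A nonnegative function $q$ with $L$-Lipschitz gradient satisfies Glaeser's inequality $|\nabla q|^2\le2Lq$, because
$$0\le q\big(x-\nabla q(x)/L\big)\le q(x)-|\nabla q(x)|^2/(2L).$$
Apply this to $q(x)=N_x(u,v)^2$, with $L=2\beta^2|u||v|$. For every $w$, it gives
$$|\langle v,D^2H(x)[u,w]\rangle|\le\beta\sqrt{|u||v|}\;|w|\,N_x(u,v). \tag{9}$$
It also bounds the gradient of $\sqrt{q+\delta}$ by $\beta\sqrt{|u||v|}$, for every $\delta>0$. So $x\mapsto N_x(u,v)$ is Lipschitz with that constant. Writing $A=DH(x)$, we obtain
$$\sigma_{x'}(e)\le N_{x'}(e,Ae)\le N_x(e,Ae)+\beta|e||x-x'|.$$
Since $N_x(e,Ae)=\sigma_x(e)$, this is (7).

For (8), fix $x$ and $e$, and write $N=N_x$. On pairs $P=(u,v)\in\mathbb R^{2d}$, consider the quadratic form $\mathcal B(P)=\langle v,D^2H(x)[u,e]\rangle$. By (9),
$$|\mathcal B(P)|\le2^{-1/2}\beta|e|\,|P|\,N(P).$$
For $P'=(u',v')$, polarization gives
$$\tfrac12\big(\mathcal B(P+P')-\mathcal B(P-P')\big)=\langle v,D^2H(x)[u',e]\rangle+\langle v',D^2H(x)[u,e]\rangle. \tag{10}$$
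Both $|\cdot|^2$ and $N^2$ obey the parallelogram law. If $|P|=|P'|=1$, Cauchy–Schwarz therefore bounds the absolute value of (10) by $\beta|e|\sqrt{N(P)^2+N(P')^2}$. Since (10) is bilinear, for arbitrary pairs its absolute value is at most
$$\beta|e|\big(|P'|N(P)+|P|N(P')\big).$$

Take $P'=(e,Ae)$, so that $|P'|\le\sqrt2|e|$ and $N(P')=\sigma_x(e)$. The first term on the right of (10) is then the quantity in (8). For the second term, symmetry of $D^2H$ and (9) give
$$|\langle Ae,D^2H(x)[u,e]\rangle|=|\langle Ae,D^2H(x)[e,u]\rangle|\le\beta|e||u|\,\sigma_x(e).$$
Combining these bounds with $|P|+|u|\le2(|u|+|v|)$ proves (8). ∎

### A.5 The radius of Newton convergence

**Lemma A.5.** *Assume case (a) or (b) of Theorem 1.2. Let $H_1,\dots,H_T$ be $(1-a)$-Lipschitz, where $0<a<1$, and let each $D^pH_t$ be $M'$-Lipschitz. Let $X$ solve $x_t=H_t(x_{t-1})$. Suppose that a trajectory $Z^0$ and a number $s>0$ satisfy*
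$$\max_t\|z_t^0-H_t(z^0_{t-1})\|\le as,\qquad M's^p\le10^{-5}a .$$
*Then the Newton iterates*
$$z_t^{m+1}=H_t(z^m_{t-1})+DH_t(z^m_{t-1})(z^{m+1}_{t-1}-z^m_{t-1})$$
*satisfy $\|Z^m-X\|\le32s\,2^{-2^m}$.*

*Proof.* The steps $\Delta^m=Z^{m+1}-Z^m$ obey
$$\Delta_t^m=DH_t(z^m_{t-1})\Delta^m_{t-1}+\xi_t^m,\qquad\Delta_0^m=0,\qquad\xi_t^m=H_t(z^m_{t-1})-z_t^m. \tag{11}$$
For $m\ge1$, the forcing $\xi_t^m$ is the first-order Taylor remainder of $H_t$ at $z^{m-1}_{t-1}$, with increment $\Delta^{m-1}_{t-1}$.

We will find numbers $E_m\ge\|\Delta^m\|$ and $\Gamma$ such that
$$E_0\le8s,\qquad 8s\Gamma\le\tfrac12,\qquad E_m\le\Gamma E_{m-1}^2\ \text{ whenever }\Gamma E_{m-1}\le\tfrac12. \tag{12}$$
These imply $E_m\le16s\,2^{-2^m}$. The iterates then converge, and by (11) their limit has zero residual. Summing the remaining steps gives the lemma.

*Case (a).* Take $E_m=\|\Delta^m\|$. Equation (11) gives $E_m\le\max_t\|\xi^m_t\|/a$. So (12) holds with $\Gamma=M'/(2a)$.

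*Case (b).* Put $\beta=\sqrt{M'}$ and $\theta=1-a/4$. Let $\sigma_t^m=\sigma_{z^m_{t-1}}(\Delta^m_{t-1})$, computed for the map $H_t$. Define
$$E_m^2=\max_t\Big(|\Delta_t^m|^2+\frac14\sum_{j=1}^t\theta^{t-j}(\sigma_j^m)^2\Big).$$
Fix $m$ and $t$, and abbreviate $x=z^m_{t-1}$, $u=\Delta^m_{t-1}$, $v=\Delta^m_t$ and $N=N_x(u,v)$. By (11),
$$|v|^2-|u|^2+N^2=2\langle v,\xi_t^m\rangle .$$
Contraction gives $N^2\ge(\sigma^m_t)^2\ge a|u|^2$. Consequently, a bound of the form $2\langle v,\xi_t^m\rangle\le N^2/2+f_t$ implies
$$|v|^2+\tfrac14(\sigma_t^m)^2\le\theta|u|^2+f_t .$$
If such a bound holds for every $t$, unrolling gives
$$E_m^2\le\max_t\sum_{j=1}^t\theta^{t-j}f_j . \tag{13}$$

For $m=0$, take $f_t=2asE_0$. Since $\sum_{i\ge0}\theta^i=4/a$, we get $E_0\le8s$.

For $m\ge1$, write $e=\Delta_{t-1}^{m-1}$ and $E=E_{m-1}$. Taylor's formula reads
$$\xi_t^m=\int_0^1(1-\zeta)\,D^2H_t\big(x-(1-\zeta)e\big)[e,e]\,d\zeta .$$
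Thus $\xi_t^m$ is within $\beta^2E^3/3$ of $\frac12D^2H_t(x)[e,e]$. By (7), $\sigma_x(e)\le\sigma_t^{m-1}+\beta E^2$. Using (8) and $|u|,|v|\le E_m$,
$$\begin{aligned}
2\langle v,\xi_t^m\rangle&\le\sqrt2\beta E^2N+4\beta EE_m(\sigma_t^{m-1}+\beta E^2)+\tfrac23\beta^2E^3E_m\\
&\le\tfrac12N^2+\beta^2E^4+4\beta EE_m\sigma_t^{m-1}+5\beta^2E^3E_m .
\end{aligned}$$
By Cauchy–Schwarz and the definition of $E_{m-1}$,
$$\sum_{j\le t}\theta^{t-j}\sigma_j^{m-1}\le\sqrt{4/a}\cdot2E .$$
Put $\omega=\beta E/\sqrt a$. Then (13) becomes
$$E_m^2\le4\omega^2E^2+(16+20\omega)\,\omega EE_m .$$
If $\omega\le1/36$, then $16+20\omega\le17$, and this quadratic inequality gives $E_m\le18\omega E$. So (12) holds with $\Gamma=18\beta/\sqrt a$, since $8s\Gamma\le144\cdot10^{-5/2}<1/2$. ∎

### A.6 Following the path

The algorithm computes approximations $\hat X^k$ of $X^k$, starting from $\hat X^0=G$. At level $k$, it forms $\hat Y^k$ from the earlier approximations, using the weights that define $Y^k$. It then runs $m$ iterations of (2) with parameters $\alpha_k,\hat Y^k$, starting from $\hat X^{k-1}$. The result is $\hat X^k$. Set
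$$\eta=\frac1n\min\Big(\frac{\epsilon R}2,\ \min_k\frac{s_k}{2+2/\alpha_k}\Big),$$
and let $m$ be the least positive integer with $64\,(\max_ks_k)\,2^{-2^m}\le\eta$.

We prove by induction that $\|\hat X^k-X^k\|\le k\eta$. By the inductive hypothesis, $\|\hat Y^k-Y^k\|\le(k-1)\eta$. By (5) and Lemma A.1,
$$\|J_{\alpha_k}^{-1}(\hat X^{k-1})-\hat Y^k\|\le s_k+(2+2/\alpha_k)n\eta\le2s_k .$$
Define
$$H_t(x)=\frac{F_t(x)+\alpha_k\hat y^k_t}{1+\alpha_k},\qquad a=\frac{\alpha_k}{1+\alpha_k},\qquad M'=\frac M{1+\alpha_k}.$$
The residual of $\hat X^{k-1}$ for these maps is $a\,(J_{\alpha_k}^{-1}(\hat X^{k-1})-\hat Y^k)$. Also $M'(2s_k)^p=10^{-5}a$, by (5). Lemma A.5 with $s=2s_k$ therefore gives $\|\hat X^k-J_{\alpha_k}(\hat Y^k)\|\le\eta$. Since $J_{\alpha_k}$ is $1$-Lipschitz, the induction is complete.

It follows that $\|\hat X^n-X^*\|\le n\eta+\epsilon R/2\le\epsilon R$.

It remains to bound $m$. In every phase, $\epsilon/2\le w_j\le2\tau$. By (4) and (6), the numbers $n$, $s_k/R$, $\alpha_k$ and their reciprocals are at most $e^{O(\ell)}$. Hence $m=O(\log\ell)$. The total number of iterations is $nm$, and Lemma A.3 finishes the proof. ∎

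## B Proof of Theorem 1.3

Let $K=\lfloor c_p\min(\tau,\kappa^{1/(p+1)})\rfloor$, where $c_p\le1/96$ is fixed below. We may assume $K\ge1$. Put
$$L=\Big\lfloor\frac\tau{4K}\Big\rfloor\ge24,\qquad\vartheta=\frac\pi{2L}\le\frac1{15},\qquad r=\frac R{480K},\qquad B=\tau R .$$

### B.1 A non-expansive rotation with a dead zone

Fix smooth functions $h,\chi$ on $[0,\infty)$ with these properties:

- $h=0$ on $[0,1]$, $0\le h'\le15$, $h'=15$ on $[2,5]$, and $h'=0$ on $[6,\infty)$. In particular, $h\le75$.
- $\chi=0$ on $[0,3]$, $\chi=1$ on $[5,\infty)$, and $0\le\chi'\le1$.

Define $V:\mathbb R^2\to\mathbb R^2$ in polar coordinates by
$$(u,\varphi)\mapsto\big(f(u),\ \varphi+\vartheta\chi(u)\big),\qquad f(u)=u-\vartheta h(u).$$

**Claim B.1.** *The map $V$ is smooth, $1$-Lipschitz, and equal to the identity on the unit disc. For $j\ge2$, $\|D^jV\|\le C_j\vartheta$.*

*Proof.* The map is the identity for $u\le1$, so it is smooth at the origin as well as elsewhere. In orthonormal polar frames, its Jacobian is
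$$\begin{pmatrix}f'(u)&0\\ \vartheta f(u)\chi'(u)&f(u)/u\end{pmatrix}.$$
The diagonal entries lie in $[0,1]$. The off-diagonal entry vanishes unless $3\le u\le5$, where it is at most $5\vartheta$. On that interval, $f'=1-15\vartheta$ and
$$f/u\le1-15\vartheta(u-2)/u\le1-5\vartheta .$$
So the operator norm is at most $1$ everywhere.

On the disc $u\le7$, the map is jointly smooth in its argument and in $\vartheta$, and it is the identity at $\vartheta=0$. This gives the derivative bounds there. For $u\ge6$, in complex notation,
$$V(\zeta)=e^{i\vartheta}\big(\zeta-\vartheta h(6)\zeta/|\zeta|\big),$$
and the bounds are immediate. ∎

### B.2 The instance

Fix a smooth $\phi$ with $\phi(u)=u$ on $[0,1]$, $0\le\phi'\le1$, and $\phi'=0$ on $[2,\infty)$. Define
$$S(x)=B\,\phi(|x|/B)\,x/|x|,\qquad S(0)=0.$$
This map is $1$-Lipschitz, has $|S|\le2B$, and is the identity on the ball of radius $B$. It satisfies $\|D^jS\|\le C_jB^{1-j}$. The constants do not depend on $d$, because a $j$-th directional derivative at $x$ can be computed within a subspace of dimension at most $j+1$.

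Let $v_0$ be a fixed unit vector. Let $v_1,\dots,v_K$ be a uniformly random orthonormal family orthogonal to it. Let $V_i:\mathbb R^d\to\mathbb R^d$ act as $\zeta\mapsto rV(\zeta/r)$ on the plane with basis $(v_{i-1},v_i)$, and as the identity on its orthogonal complement. For $i=1,\dots,K$, *block $i$* consists of the maps
$$F_t=\lambda\,V_i\circ S,\qquad(i-1)L<t\le iL .$$
Note that $KL\le\tau/4\le T$. For $t>KL$, set $F_t(x)=\lambda x$. Take $x_0=Rv_0$ and $G=0$.

Each $F_t$ is $\lambda$-Lipschitz and fixes the origin, so (A1) and (A3) hold. For (A2), we have $\|DV_i\|\le1$ and $\|D^jV_i\|\le C_j\vartheta r^{1-j}$ for $j\ge2$. The higher-order chain rule and $r\le B$ give
$$\|D^{p+1}F_t\|\le C_p'\sum_{j=1}^{p+1}\|D^jV_i\|\,B^{j-p-1}\le C_p''\big(B^{-p}+\vartheta r^{-p}\big)\le C_p'''\,\frac{K^{p+1}}{\tau R^p}.$$
This is at most $M$ if $c_p$ is small enough.

The map $S$ is the identity along the true trajectory. While the state has norm at least $6r$, each step in block $i$ rotates it by exactly $\vartheta$ from $v_{i-1}$ toward $v_i$. The step lowers its norm by at most $(1-\lambda)R+75\vartheta r$. Since $(1-\lambda)\tau\le1$, the total loss over all blocks is at most
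$$R/4+75(\pi/2)Kr\le R/2 .$$
Because $R/2\ge6r$, this description holds throughout the blocks. Hence
$$x^*_{KL}=R_*v_K\quad\text{for some }R_*\ge R/2. \tag{14}$$

### B.3 Each round reveals one direction

Fix the algorithm's random bits. Consider a modified run in which, during round $j$, queries to blocks $i>j$ are answered using the map $\lambda S$. All other queries are answered correctly.

In this run, the queries of round $j$ depend only on $v_1,\dots,v_{j-1}$. There are at most $K-1$ rounds, so the output $z_{KL}$ depends only on $v_1,\dots,v_{K-1}$.

Given $v_1,\dots,v_{j-1}$, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. For a vector $y$ determined by $v_1,\dots,v_{j-1}$, the standard spherical cap bound gives
$$\Pr\big(|\langle v_i,y\rangle|>\delta|y|\big)\le2e^{-(d-K)\delta^2/2}.$$
Take $\delta=r/(4B)=1/(1920K\tau)$, and apply a union bound over at most $(Q+1)K$ events. If $C$ is large enough, then with probability at least $0.9$ both of the following hold:

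1. Every query point $x$ of round $j$ has $|\langle v_i,S(x)\rangle|\le r/2$ for all $i\ge j$.
2. The output has $|\langle v_K,z_{KL}\rangle|\le\delta|z_{KL}|$.

Suppose they hold, and consider a round-$j$ query to a block $i>j$. By item 1, the projection of $S(x)$ onto the plane of that block has norm less than $r$. So $F_t=\lambda S$ in a neighborhood of $x$, and all derivatives agree. By induction over rounds, the modified run equals the real run.

If $|z_{KL}-x^*_{KL}|\le R/4$, then (14) gives $\langle v_K,z_{KL}\rangle\ge R_*/2$ and $|z_{KL}|\le3R_*/2$. This contradicts item 2. So the algorithm fails with probability at least $0.9$ over the directions and its own randomness. Some fixed choice of directions therefore has failure probability at least $0.9$. ∎

## C Proof of Theorem 1.4

We follow the path of Lemma A.3, but refine all existing levels simultaneously. Keep $\hat X^0=G$ fixed. Round $i$ has three steps.

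1. If $i\le n$, create $\hat X^i$ as a copy of the current $\hat X^{i-1}$.
2. For each existing level $k\ge1$ and each $t$, query the degree-$p$ Taylor polynomial $P_t^k$ of $F_t$ at $\hat x^k_{t-1}$.
3. In increasing order of $k$, form $\hat Y^k$ from the already updated lower levels. Replace $\hat X^k$ by the solution of
$$x_t=\frac{P_t^k(x_{t-1})+\alpha_k\hat y_t^k}{1+\alpha_k}.$$

Only step 2 makes queries. We claim that after round $i$,
$$\|\hat X^k-X^k\|\le2s_k\,8^{-(i-k+1)}\qquad\text{for }1\le k\le\min(i,n). \tag{15}$$

We induct on $i$, and within a round on $k$. Put $e=2s_k8^{-(i-k)}$. Before its update, level $k$ has error at most $e$. For $k<i$, this is (15) for the preceding round. For $k=i>1$, the error is at most $s_k+s_{k-1}/4\le2s_k$, by Lemma A.3. For $k=i=1$, it is at most $s_1$.

For $1\le j<k$ we have $s_j\le2^{k-j}s_k$. So (15) for the updated lower levels gives $\|\hat Y^k-Y^k\|\le e/32$.

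Now induct on $t$, noting that the error at time $0$ is zero. Suppose that the new state at time $t-1$ has error at most $e/8$. It is then within $2e$ of the expansion point. Using $e\le2s_k$ and (5), the Taylor remainder there is at most
$$\frac{M(2e)^{p+1}}{(p+1)!}\le2Me^{p+1}\le2\cdot10^{-5}\alpha_ke .$$
By (A1), the error at time $t$ is at most
$$\frac{e/8+2\cdot10^{-5}\alpha_ke+\alpha_ke/32}{1+\alpha_k}\le\frac e8 .$$
This proves (15).

Since $s_n\le R$, after $n+\lceil\log_8(4/\epsilon)\rceil$ rounds we have $\|\hat X^n-X^n\|\le\epsilon R/2$. Each round makes at most $nT$ queries. Lemma A.3 completes the proof. ∎

## D Deferred details from Section 2

*Proof of Corollary 2.1.* We have $|\tanh'|\le1$, $|\tanh''|\le1$ and $|\tanh'''|\le2$. With $\odot$ denoting the coordinatewise product,
$$D^jF_t(x)[e_1,\dots,e_j]=\tanh^{(j)}(Wx+u_t)\odot We_1\odot\dots\odot We_j .$$
Both the Euclidean norm and the maximum norm are submultiplicative under $\odot$. The states $x_1,\dots,x_T$ lie in $[-1,1]^d$, so we take $G=0$.

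In the first case, apply Theorem 1.2(b) with $\lambda=1$, $M=2$, $R=\sqrt d$ and accuracy $\epsilon/\sqrt d$. This gives $\kappa=2dT$. In the second case, apply Theorem 1.2(a) in the maximum norm with $\lambda=M=R=1$. This gives $\kappa=T$. ∎

*Proof of Corollary 2.2.* We use the usual extremal norms
$$\|u\|_t=\sup_{0\le k\le T-t}\ \sup_{z_1,\dots,z_k}\lambda^{-k}\,|DF_{t+k}(z_k)\cdots DF_{t+1}(z_1)u|,$$
where the empty product is the identity. They satisfy
$$|u|\le\|u\|_t\le A|u|,\qquad\|DF_t(x)u\|_t\le\lambda\|u\|_{t-1}.$$
So (A1)–(A3) hold in these norms with parameters $\lambda$, $AM$ and $AR$. Apply Theorem 1.2(a) with $\kappa=A^2\tau MR$ and accuracy $\epsilon/A$. The schedule (4) uses only these scalar parameters, so the norms never have to be computed. ∎
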